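# The edge of chaos as a threshold for learning random neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are hard to learn in the worst case, but much less is known when the parameters of the target are drawn at random. We consider sigmoidal networks with independent Gaussian weights and biases, of any depth and of any width above a constant. Signal propagation theory divides these networks into an ordered and a chaotic phase. We prove that this division decides whether they can be learned from statistical queries. In the chaotic phase, once the depth exceeds a multiple of the logarithm of the width, improving on a constant predictor has a cost exponential in the depth. This holds even for noise-free real labels and one-dimensional inputs. In the ordered phase, for Gaussian inputs, any fixed relative error is attained in polynomial time at every depth.

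## 1 Introduction

Learning a neural network (NN) from examples is intractable in the worst case, even for Gaussian inputs and exact labels (Chen et al., 2022). The hard instances are carefully constructed, which raises the question of whether a typical NN is hard to learn. Two partial answers are available. At constant depth, random NNs can be learned to any fixed additive error in polynomial time (Daniely et al., 2023). At large depth, random NNs with sign activations are exponentially hard for statistical query (SQ) algorithms (Das et al., 2020). Agarwal et al. (2021) extend this hardness to the sign of a NN with normalized activations and hidden layers, whose width grows with its depth.

These results leave open the ordinary deep sigmoidal NN with Gaussian weights and biases, which is the basic model of signal propagation theory (Poole et al., 2016; Schoenholz et al., 2017). At infinite width its behavior is governed by an explicit number $\chi$. Nearby inputs merge if $\chi<1$, the ordered phase, and separate if $\chi>1$, the chaotic phase. The boundary is called the edge of chaos.

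Three difficulties prevent this picture from being read as a statement about learning. Firstly, the infinite-width approximation has an error of order $m^{-1/2}$ at width $m$, whereas an exponential lower bound needs exponentially small errors. Secondly, the outputs at different inputs do not become independent. The distribution of the label depends on the parameters, and a learner can probe it adaptively at arbitrarily fine scales. Thirdly, an ordered NN is almost constant, so that learning it is meaningful only relative to a variance which is random and exponentially small.

In this paper we fix the width and follow two inputs through the NN as a Markov chain on a compact set. The infinite-width approximation is used only over a bounded number of layers, and the Markov property extends the resulting estimates to every depth. Our main result is that, for Gaussian inputs and $\chi\neq1$, these NNs are learnable from polynomially many SQs if and only if $\chi<1$. The result improves on earlier work in that: i) the width can be constant while the depth is arbitrary; ii) the lower bound applies to the unmodified NN and to arbitrary queries on its exact real output; iii) the algorithm attains a relative error, with an exponent that does not depend on the depth.

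Section 2 introduces the model, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendix A, and Appendix B compares our results and techniques with earlier work.

*Notation*: $\|\cdot\|$ is the Euclidean or operator norm; $\odot$ is the element-wise product; $x,x'$ are independent inputs with law $\mu$; $\mathbb E_x$, $\operatorname{var}_x$, $\operatorname{sd}_x$, $\operatorname{cov}_x$ and the $L^p(\mu)$ norm $\|\cdot\|_p$ refer to the input only; $\mathbb E$ and $\mathbb P$ refer to all the randomness; $g,g'$ are independent standard Gaussians; $c,C,m_0$ are positive constants, which may change between occurrences and depend only on the activation, the two variances, and any rate fixed in the statement.

## 2 Preliminaries

For an input $x\in\mathbb R^d$, a width $m\ge2$ and a depth $L\ge2$, let

$$
z_0=\sigma_wW_0\frac{x}{\sqrt d}+\sigma_bb_0,\qquad h_l=\frac{\phi(z_l)}{\sqrt m},\qquad z_{l+1}=\sigma_wW_{l+1}h_l+\sigma_bb_{l+1}\tag{1}
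$$

for $l=0,\dots,L$. Here $z_l\in\mathbb R^m$, $\sigma_w,\sigma_b>0$, and all entries of the $W_l$ and $b_l$ are independent standard Gaussians. We call $(W_l,b_l)$ layer $l$. The target $f(x)$ is the first coordinate of $z_{L+1}$.

**Assumption 2.1** (Sigmoidal activation). *The function $\phi$ is bounded and twice continuously differentiable, with $\phi''$ bounded. Its derivative is even, non-increasing on $[0,\infty)$, and satisfies $\phi'(z)\ge ce^{-C|z|}$.*

**Assumption 2.2** (Input distribution). *The law $\mu$ does not depend on the parameters, and $\mathbb E_x\exp(\|x\|^2/(4d))\le2$.*

Both assumptions are in force throughout. The first covers $\tanh$, $\arctan$ and the logistic function. The second covers the standard Gaussian and every distribution on the ball of radius $\sqrt d$.

Define

$$
V(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt q\,g)^2,\qquad \chi(q)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt q\,g)^2 .
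$$

The map $V$ has a unique fixed point $q_*$, and we set $\chi=\chi(q_*)$. For centered Gaussians $z,z'$ with variance $q_*$ and correlation $\gamma$, let

$$
R(\gamma)=\big(\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(z)\phi(z')\big)/q_* .
$$

If $\chi>1$ then $R$ has a unique fixed point $\gamma_*<1$, and $\chi_*=R'(\gamma_*)$ lies in $(0,1)$. These facts are familiar from Poole et al. (2016), and we verify them in Lemma A.4.

An SQ algorithm (Kearns, 1998) with tolerance $\tau$ adaptively submits measurable functions $\psi:\mathbb R^d\times\mathbb R\to[-1,1]$. For each of them an oracle returns a number within $\tau$ of $\mathbb E_x\psi(x,f(x))$. The algorithm, which may be randomized, then outputs a function $\hat f$. We measure its *relative error*

$$
\operatorname{err}(\hat f)=\|f-\hat f\|_2^2\,/\operatorname{var}_xf .
$$

The best constant predictor has relative error 1.

## 3 Learnability threshold

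### 3.1 Pairs of inputs

Let $M=\sup|\phi|$, so that the hidden vectors lie in the ball $\mathbb B\subset\mathbb R^m$ of radius $M$. To distinct $h,h'\in\mathbb B$, with $u=h'-h$, we attach the state $s=(q,t,r)$ given by

$$
q=\sigma_b^2+\sigma_w^2\|h\|^2,\qquad t=\frac{\sigma_w\langle h,u\rangle}{\sqrt q\,\|u\|},\qquad r=\sigma_w\|u\| .
$$

To a point $h$ and a non-zero tangent vector $u$ we attach the same $q,t$, with $r=0$. Let $\bar q=\sigma_b^2+\sigma_w^2M^2$ and $\bar t=\sigma_wM/\sqrt{\bar q}<1$. Every state lies in the box

$$
S=[\sigma_b^2,\bar q]\times[-\bar t,\bar t]\times[0,2\sigma_wM].
$$

Given the state of a pair, its next pre-activations are distributed as $(z_i,z_i+rv_i)_{i\le m}$, where

$$
z_i=\sqrt q\,g_i,\qquad v_i=tg_i+\sqrt{1-t^2}\,g_i',\tag{2}
$$

and all the $g_i,g_i'$ are independent standard Gaussians. Put

$$
D_i=v_i\int_0^1\phi'(z_i+\theta rv_i)\,d\theta,\qquad (U_1,U_2,U_3)=\frac1m\sum_{i=1}^m\big(\phi(z_i)^2,\ \phi(z_i)D_i,\ D_i^2\big).
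$$

With $q^+=\sigma_b^2+\sigma_w^2U_1$ and $A=\sigma_w\sqrt{U_3}$, the next state is

$$
G(s)=\Big(q^+,\ \frac{\sigma_wU_2}{\sqrt{q^+U_3}},\ rA\Big).\tag{3}
$$

At $r=0$ the same formulas describe the evolution of a tangent vector. In both cases $\|u\|$ is multiplied by $A$.

Almost surely the vectors $(g_i)$ and $(g_i')$ are linearly independent. Then $A>0$ on all of $S$, and $G$ is a $C^1$ map of $S$ into itself. The successive states $s_l=(q_l,t_l,r_l)$ thus have the law of the chain $s_l=G_l(s_{l-1})$, where the $G_l$ are independent copies of $G$. We write $A_l$ for the factor at step $l$, and $\mathbb E_s$ for expectation when $s_0=s$.

### 3.2 Chaotic phase

We first show that the chain forgets its initial state, with no error term due to the finite width.

**Theorem 3.1.** *Let $\chi>1$. There is an integer $K\ge2$ such that the following holds for every $\rho\in(\chi_*,1)$ and $m\ge m_0$. If $F$ is $C^1$ on $S\cap\{r>0\}$ and $\|\nabla F\|\le Br^{-2}$, then there is a number $\pi(F)$ such that*

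$$
|\mathbb E_sF(s_l)-\pi(F)|\le CB\rho^lr^{-K}\tag{4}
$$

*for all $l\ge0$ and all $s=(q,t,r)\in S$ with $r>0$.*

The number $\pi(F)$ depends on $m$, and we never need to identify it. What matters for learning is that it does not depend on the two inputs.

**Theorem 3.2.** *Let $\chi>1$ and $m\ge m_0$, and set*

$$
\zeta=\sqrt m\,e^{-cL}+\mathbb P\big(\|x-x'\|\le e^{-cL}\sqrt d\big)^{1/2}.
$$

*Consider an SQ algorithm with at most $\zeta^{-1/4}$ queries and tolerance $\tau\ge\zeta^{1/4}$. There is a valid oracle such that, with probability at least $1-C\zeta^{1/16}$ over the NN and the algorithm,*

$$
\operatorname{err}(\hat f)\ge1-\zeta^{1/8}.
$$

*This remains true if the algorithm is given layer $0$ and all the layers after $\lfloor L/2\rfloor$.*

For Gaussian inputs $\zeta\le C\sqrt m\,e^{-cL/2}$ in every dimension, by Lemma A.1. For uniform inputs on $\{-1,1\}^d$, Chebyshev's inequality gives $\zeta\le C\sqrt m\,e^{-cL}+2^{-d/2}$.

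### 3.3 Ordered phase

When $\chi<1$, both the gradient and the standard deviation of $f$ vanish with depth. The next theorem is a reverse Poincaré inequality, which shows that they vanish on the same random scale.

**Theorem 3.3.** *Let $\chi<1$, $m\ge m_0$, $\mu=\mathcal N(0,I_d)$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$,*

$$
\|\nabla f\|_4\le\delta^{-C}\operatorname{sd}_xf,\qquad \operatorname{sd}_xf\ge\delta^Ce^{-CL}.
$$

The first bound involves none of $d$, $m$ and $L$. It implies that a polynomial of bounded degree captures most of the variance.

**Corollary 3.1.** *Under the assumptions of Theorem 3.3, let $\varepsilon\in(0,1)$ and $k=\delta^{-C}/\varepsilon$. There is an SQ algorithm with at most $CL+(d+1)^k$ queries, tolerance $(d+1)^{-k}$, and running time polynomial in $L$ and $(d+1)^k$, with the following guarantee. With probability at least $1-\delta$ over the NN, it attains $\operatorname{err}(\hat f)\le\varepsilon$ for every valid oracle.*

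Call the NNs (1) of widths $m\ge m_0$ *SQ-learnable* if, for all fixed $\varepsilon,\delta>0$, relative error $\varepsilon$ is attained with probability $1-\delta$ using a number of queries and an inverse tolerance polynomial in $d,m,L$.

**Corollary 3.2.** *For standard Gaussian inputs and $\chi\ne1$, the NNs (1) are SQ-learnable if and only if $\chi<1$. If $\chi>1$, polynomial SQ algorithms fail along every sequence with $m\ge m_0$ and $L/\log(dm)\to\infty$.*

### 3.4 Qualitative consequences

*Source of hardness:* Theorem 3.2 allows $d=1$ and reveals the input layer. The obstruction therefore comes from depth, and does not rely on hiding a subspace of the input space.

*Exact labels:* a finite class of functions that pairwise agree with probability zero can be learned with logarithmically many SQs (Vempala and Wilmes, 2019). Lower bounds for exact real labels must rule out such uses of fine detail. Our proof shows that the answers can be simulated from a label distribution determined by the second half of the NN.

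*Other labels:* queries on $\operatorname{sign}f(x)$, or on $f(x)$ with independent noise, are special cases of our queries. Estimate (5) below also shows that a classifier output by the algorithm has covariance at most $\zeta^{1/4}$ with $\operatorname{sign}f$, with probability $1-C\zeta^{1/4}$.

*Depth scale:* the quantity $-1/\log\chi_*$ is the correlation depth scale of Schoenholz et al. (2017). Theorem 3.1 attains any slower rate at a sufficiently large fixed width, for all depths.

## 4 Discussion

We have shown that the edge of chaos separates random sigmoidal NNs that admit a polynomial-time approximation scheme at every depth from those that are exponentially hard for SQ algorithms. Both conclusions hold at constant width.

Our lower bound concerns the SQ model, and does not exclude every efficient algorithm. Our upper bound assumes Gaussian inputs and is polynomial only for fixed $\varepsilon$ and $\delta$. The constant $m_0$ comes from a compactness argument and is not explicit.

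Two cases require further work. Firstly, at $\chi=1$ the infinite-width dynamics have no exponential rate that could be transferred to finite width. Secondly, zero biases or unbounded activations destroy the compactness and non-degeneracy of $S$, so that further boundary estimates would be needed.

## References

Agarwal, N., Awasthi, P. and Kale, S. (2021). A deep conditioning treatment of neural networks. *ALT*.

Baxendale, P. and Stroock, D. (1988). Large deviations and stochastic flows of diffeomorphisms. *Probability Theory and Related Fields*, 80.

Bedrossian, J., Blumenthal, A. and Punshon-Smith, S. (2022). Almost-sure exponential mixing of passive scalars by the stochastic Navier–Stokes equations. *Annals of Probability*, 50.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325.

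Chen, S., Gollakota, A., Klivans, A. and Meka, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS*.

Daniely, A., Srebro, N. and Vardi, G. (2023). Most neural networks are almost learnable. *NeurIPS*.

Daniely, A. and Vardi, G. (2020). Hardness of learning neural networks with natural weights. *NeurIPS*.

Das, A., Gollapudi, S., Kumar, R. and Panigrahy, R. (2020). On the learnability of random deep networks. *SODA*.

Di Lillo, S., Marinucci, D., Salvi, M. and Vigogna, S. (2024). Spectral complexity of deep neural networks. arXiv preprint.

Dolgopyat, D., Kaloshin, V. and Koralov, L. (2004). Sample path properties of the stochastic flows. *Annals of Probability*, 32.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

Li, M., Nica, M. and Roy, D. (2022). The neural covariance SDE: shaped infinite depth-and-width networks at initialization. *NeurIPS*.

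Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J. and Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.

Ruelle, D. (1979). Ergodic theory of differentiable dynamical systems. *Publications Mathématiques de l'IHÉS*, 50.

Schoenholz, S., Gilmer, J., Ganguli, S. and Sohl-Dickstein, J. (2017). Deep information propagation. *ICLR*.

Steinsaltz, D. (1999). Locally contractive iterated function systems. *Annals of Probability*, 27.

Sturman, R. and Stark, J. (2000). Semi-uniform ergodic theorems and applications to forced systems. *Nonlinearity*, 13.

Vempala, S. and Wilmes, J. (2019). Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. *COLT*.

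## A Proofs

We begin with four lemmas. Let $\Gamma_l$ be the covariance matrix of $h_l(x)$ under $\mu$.

**Lemma A.1.** *Let $\theta,u>0$ and $\eta\in(0,1]$.*

*i) If $X$ is Gaussian with any mean and covariance $\Sigma\ne0$, then*
$$
\mathbb Ee^{-u\|X\|^2}\le\det(I+2u\Sigma)^{-1/2},\qquad \mathbb P(\|X\|^2\le\theta\operatorname{Tr}\Sigma)\le\sqrt{e\theta}.
$$

*ii) We have $\mathbb P(\operatorname{Tr}\Gamma_l\le\theta^2/4)\le2\,\mathbb P(\|h_l(x)-h_l(x')\|\le\theta)$.*

*iii) There is a constant $c_0\in(0,1]$ such that*
$$
\mathbb P(\|h_0(x)-h_0(x')\|\le\eta^2)\le\mathbb P(\|x-x'\|\le\eta\sqrt d)+C\eta^{c_0}.
$$

*Proof.* i) The first bound is the explicit Gaussian integral, to which the mean contributes a factor at most 1. The determinant is at least $2u\operatorname{Tr}\Sigma$. Markov's inequality with $u=1/(2\theta\operatorname{Tr}\Sigma)$ gives the second bound.

ii) The mean of $\|h_l(x)-h_l(x')\|^2$ over $x,x'$ is $2\operatorname{Tr}\Gamma_l$. If this is at most $\theta^2/2$, then at least half of the pairs are at distance at most $\theta$.

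iii) For $x\ne x'$ write $z=z_0(x)$, $z'=z_0(x')$ and $z'-z=\sigma_w\|x-x'\|v/\sqrt d$. Given the inputs, $v$ is standard Gaussian. Assumption 2.1 gives

$$
\|h_0(x)-h_0(x')\|^2\ge\frac{c\|x-x'\|^2}{d}\,Q,\qquad Q=\frac1m\sum_iv_i^2e^{-C(|z_i|+|z_i'|)} .
$$

By Assumption 2.2, for small $u$,
$$
\mathbb Ee^{u|z_i|}\le2\,\mathbb E_x\exp\big(u^2(\sigma_b^2+\sigma_w^2\|x\|^2/d)/2\big)\le C.
$$
Convexity of $y\mapsto y^{-c_0/2}$ and Hölder's inequality then give $\mathbb E[Q^{-c_0/2};x\ne x']\le C$ for small $c_0$. Markov's inequality concludes. ∎

Let $\bar U_j,\bar A,\bar G$ be the quantities of Section 3.1 with averages replaced by expectations. Let $H(s)$ be a random array of fixed size, depending on $s$ and on the Gaussians in (2). We call $H$ *admissible* if there is a continuous deterministic $\bar H$ on $S$ such that
$$
\sup_s\mathbb E\|H(s)-\bar H(s)\|\to0\qquad(m\to\infty).
$$
For $z\in\mathbb R^m$, let $i(z)$ be the first index maximizing $\phi'(z_i)$, and define

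$$
\beta(z)^2=\mathbb E_{g'}\Big[\Big(\frac{\sigma_w^2}{m}\sum_{i\ne i(z)}\phi'(z_i)^2g_i'^2\Big)^{-1}\Big].
$$

**Lemma A.2.** *Let $j$ be any integer, and let $DG$ be the Jacobian of $G$. Then $G$, $A^j$ and $A^jDG$ are admissible, with limits $\bar G$, $\bar A^j$ and $\bar A^jD\bar G$. For $z$ as in (2), $\beta(z)^2$ is admissible with limit $1/\chi(q)$.*

*Proof.* The summands of $U=(U_1,U_2,U_3)$ and their derivatives in $s$ are bounded on $S$ by a polynomial in $|g_i|,|g_i'|$. Hence $U\to\bar U$ and $DU\to D\bar U$ in every $L^k$, uniformly in $s$.

Next, $|D_i|\ge c|v_i|e^{-C(|z_i|+r|v_i|)}$, so $\sup_s\mathbb E|D_i|^{-1/4}<\infty$ by Cauchy–Schwarz. For $m\ge4k$, the arithmetic-geometric mean inequality and Jensen's inequality give

$$
\mathbb E\,U_3^{-k/2}\le\big(\mathbb E|D_1|^{-k/m}\big)^m\le\big(\mathbb E|D_1|^{-1/4}\big)^{4k}.
$$

Also $\min_S\bar U_3>0$, and
$$
|U_3^{-1/2}-\bar U_3^{-1/2}|\le|U_3-\bar U_3|\,U_3^{-1/2}/\bar U_3 .
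$$
Thus $U_3^{-1/2}$ converges in every $L^k$, uniformly in $s$. So does $(q^+)^{-1/2}$, because $q^+\ge\sigma_b^2$. The first three quantities in the statement are polynomials in $r$, $U$, $DU$, $U_3^{-1/2}$ and $(q^+)^{-1/2}$, so Hölder's inequality proves their admissibility.

The sum defining $\beta$ is $\sigma_w^2U_3$ at the state $(q,0,0)$, minus a term which is $O(1/m)$ in every $L^k$. It contains one of two fixed halves of the indices, so its negative moments are bounded as above. Its reciprocal therefore converges to $1/\chi(q)$ in $L^1$, uniformly in $q$. Taking the expectation over $g'$ preserves this convergence. ∎

For an admissible square matrix $H$, put $\Pi_l(s)=H_l(s_{l-1})\cdots H_1(s_0)$, where $s_0=s$ and $H_l$ uses the Gaussians of step $l$. Define $\bar\Pi_l(s)$ in the same way from $\bar H$ and the orbit $\bar s_l=\bar G^l(s)$.

**Lemma A.3.** *If $\limsup_n\|\bar\Pi_n(s)\|^{1/n}<\rho$ for every $s\in S$, then there are $C,m_0$ such that $\sup_s\mathbb E\|\Pi_l(s)\|\le C\rho^l$ for all $l\ge0$ and $m\ge m_0$.*

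*Proof.* The open sets $\{s:\|\bar\Pi_n(s)\|<\rho_1^n\}$, for $n\ge1$ and $\rho_1<\rho$, cover $S$. By compactness there are $N$ and $\rho_1<\rho$ such that every $s$ satisfies $\|\bar\Pi_n(s)\|\le\rho_1^n$ for some $1\le n\le N$. Cut an orbit into such blocks and a remainder shorter than $N$. This gives $\sup_s\|\bar\Pi_n(s)\|\le C\rho_1^n$ for all $n$. Fix $n$ with $C\rho_1^n<\rho^n$.

Since $G$ is admissible and $\bar G$ is Lipschitz, $\sup_s\mathbb E\|s_l-\bar s_l\|\to0$ as $m\to\infty$, for each fixed $l$. By independence of the steps,

$$
\begin{aligned}
\mathbb E\|\Pi_l-\bar\Pi_l\|\le{}&\big(\sup_{s'}\mathbb E\|H(s')-\bar H(s')\|\big)\,\mathbb E\|\Pi_{l-1}\|+\big(\max_S\|\bar H\|\big)\,\mathbb E\|\Pi_{l-1}-\bar\Pi_{l-1}\|\\
&+\mathbb E\|\bar H(s_{l-1})-\bar H(\bar s_{l-1})\|\,\|\bar\Pi_{l-1}\| .
\end{aligned}
$$

By induction and uniform continuity of $\bar H$, this tends to zero uniformly in $s$. For large $m$ we thus have $\sup_s\mathbb E\|\Pi_n(s)\|\le\rho^n$ and $\sup_s\mathbb E\|H(s)\|\le C$. The Markov property makes $\sup_s\mathbb E\|\Pi_l(s)\|$ submultiplicative in $l$, and the claim follows. ∎

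**Lemma A.4.** *The facts on $V$ and $R$ stated in Section 2 hold. Moreover:*

*i) If $\chi<1$, or if $r=0$, then $\bar s_n\to(q_*,0,0)$ and $\bar A(\bar s_n)\to\sqrt\chi$.*

*ii) If $\chi>1$ and $r>0$, then $\bar s_n$ converges to a fixed point $s_*$ at which $\bar A=1$ and $D\bar G$ has spectral radius $\chi_*$.*

*Proof.* Write $\phi=\phi(0)+\phi_o$, where $\phi_o$ is odd, increasing, and concave on $[0,\infty)$. Then
$$
V(q)=\sigma_b^2+\sigma_w^2\phi(0)^2+\sigma_w^2\,\mathbb E\phi_o(\sqrt q\,g)^2
$$
is bounded and increasing, and $V(q)/q$ decreases strictly from $\infty$ to $0$. So $V$ has a unique fixed point, which attracts every orbit.

The Hermite expansion of $\phi$ gives $R(\gamma)=\sum_ka_k\gamma^k$ with $a_k\ge0$, $a_0>0$ and $\sum_ka_k=1$. Hence $R(\gamma)\ge a_0+(1-a_0)\gamma>\gamma$ on $[-1,0]$. As $\phi$ is not affine, $R$ is strictly convex on $[0,1]$. Gaussian integration by parts gives $R'(\gamma)=\sigma_w^2\mathbb E\phi'(z)\phi'(z')>0$, and in particular $R'(1)=\chi$. If $\chi<1$, the only fixed point of $R$ is therefore 1. If $\chi>1$, there is exactly one more, $\gamma_*\in(0,1)$, and $0<\chi_*<1$.

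We use twice that a non-increasing and a non-decreasing function of $|g|$ are negatively correlated. Firstly, $\mathbb E[\phi'(z)^2g^2]\le\mathbb E\phi'(z)^2$ for $z=\sqrt q\,g$. At $r=0$ this yields

$$
\bar U_3\ge\mathbb E[\phi'(z)^2g^2],\qquad |\bar U_2|=|t|\,\big|\mathbb E[\phi(z)\phi'(z)g]\big|\le|t|\sqrt{\bar U_1\bar U_3}.
$$

By (3), the next value of $|t|$ is at most $\bar t|t|$. Write $\bar s_n=(q_n,t_n,r_n)$. If $r_n\to0$, uniform continuity gives $|t_{n+1}|\le\bar t|t_n|+o(1)$. Then $\bar s_n\to(q_*,0,0)$, where $\bar A=\sqrt\chi$.

Let $q'=q+2rt\sqrt q+r^2$ and $\kappa=q+rt\sqrt q$ be the second variance and the covariance of $(z,z')=(z_1,z_1+rv_1)$. The map $\bar G$ sends $(q,q',\kappa)$ to

$$
\big(V(q),\ V(q'),\ \sigma_b^2+\sigma_w^2\,\mathbb E\phi(z)\phi(z')\big).
$$

Both variances tend to $q_*$, so the correlations satisfy $\gamma_{n+1}=R(\gamma_n)+o(1)$. As $R$ is increasing, this sequence eventually crosses any non-fixed point in at most one direction. It therefore converges, and its limit is a fixed point of $R$.

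If the limit is 1, then $r_n\to0$. This proves i). In case ii) the limit cannot be 1, since we would have both $r_n\to0$ and $r_{n+1}/r_n\to\sqrt\chi>1$. So the orbit converges to the state $s_*$ with variances $q_*$ and correlation $\gamma_*$. There $r>0$, and hence $\bar A=1$.

Near $s_*$, the variables $(q,q',\kappa)$ are smooth coordinates. In them $D\bar G(s_*)$ is triangular with diagonal $V'(q_*),V'(q_*),\chi_*$. The second use of negative correlation gives, for $z=\sqrt{q_*}\,g$,

$$
0\le V'(q_*)=\frac{\sigma_w^2}{\sqrt{q_*}}\,\mathbb E[g\phi_o(z)\phi'(z)]\le\sigma_w^2\big(\mathbb E\phi'(z)\big)^2=R'(0)\le\chi_* .\qquad∎
$$

**Proof of Theorem 3.1.** Choose an integer $K\ge2$ with $\chi^{-K/2}\max_S\|D\bar G\|\le\chi_*$, and let $H=A^{-K}DG$. Lemma A.4 gives $\limsup_n\|\bar\Pi_n(s)\|^{1/n}\le\chi_*$, by part i) when $r=0$ and by part ii) when $r>0$. For $r>0$ the chain rule gives $\Pi_l=(r/r_l)^K\,\partial s_l/\partial s$. Lemma A.3 thus yields

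$$
\mathbb E_s\big[r_l^{-K}\|\partial s_l/\partial s\|\big]\le C\rho^lr^{-K}.
$$

We have $\|\nabla F(s_l)\|\le CBr_l^{-K}$. Integrating along the segment between two states $s,\tilde s$ with $r,\tilde r>0$ gives

$$
|\mathbb E_sF(s_l)-\mathbb E_{\tilde s}F(s_l)|\le CB\rho^l(r^{-K}+\tilde r^{-K}).
$$

These expectations are finite, because $F=O(1/r)$ and $\sup_s\mathbb EA^{-K}\le C$. Taking $\tilde s=G(s)$ and averaging, we obtain
$$
|\mathbb E_sF(s_{l+1})-\mathbb E_sF(s_l)|\le CB\rho^lr^{-K}.
$$
Hence $\mathbb E_sF(s_l)$ converges at the stated rate. By the comparison between $s$ and $\tilde s$, its limit does not depend on $s$. ∎

**Proof of Theorem 3.2.** We may assume $\zeta\le1$. Fix $\rho\in(\chi_*,1)$, take $m_0>K$, and let $k=\lfloor L/2\rfloor$. Let $\eta=e^{-c_1L}$, with $c_1>0$ so small that $\rho^{k-1}\eta^{-2K}\le C\eta$. In the definition of $\zeta$ we take $c=\min\{c_0c_1/2,\ \log(1/\rho)/5\}$.

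Write $f=O\circ\Phi\circ h_0$, where $\Phi:\mathbb B\to\mathbb B$ consists of layers $1,\dots,k$, and $O$ consists of the later layers. Let $\mathcal G$ be generated by layer 0, the layers after $k$, and the randomness of the algorithm. It is independent of $\Phi$.

Let $\xi,\xi'$ be independent and uniform on the intersection of $\mathbb B$ with a fixed subspace of dimension $K+1$. Then $\sup_h\mathbb E\|\xi-h\|^{-K}\le C$. Given the parameters, let $\lambda$ be the law of $O(\xi)$ and $\lambda'$ the law of $O(\Phi(\xi))$. Note that $\lambda$ is $\mathcal G$-measurable.

*Step 1: decoupling the input from the label.* Let $\psi$ and $e$ be $\mathcal G$-measurable functions with $|\psi(x,y)|\le|e(x)|$ and $\|e\|_2\le1$. We claim that

$$
X_\psi=\mathbb E_x\psi(x,f(x))-\int\psi\,d(\mu\otimes\lambda')\quad\text{satisfies}\quad\mathbb EX_\psi^2\le C\zeta.\tag{5}
$$

Condition on $\mathcal G$. The square $X_\psi^2$ is the average over $x,x',\xi,\xi'$ of the sum of four terms

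$$
\pm\,\psi\big(x,O(\Phi(a))\big)\,\psi\big(x',O(\Phi(a'))\big),\qquad a\in\{h_0(x),\xi\},\quad a'\in\{h_0(x'),\xi'\},
$$

whose signs add up to zero. For fixed $x,x'$, the four terms evaluate the same function $\Psi$ at the layer-$k$ pre-activations of their two trajectories. This function satisfies $|\Psi|\le|e(x)e(x')|$. When $a\ne a'$, the expectation of a term over $\Phi$ is $\pm\mathbb E_sF(s_{k-1})$. Here $s$ is the state of $(a,a')$, and $F(s)=\mathbb E\Psi(z,z+rv)$ with $z,v$ as in (2).

Up to a constant, the log-density of one coordinate pair $(z_i,z_i')=(z_i,z_i+rv_i)$ is

$$
-\tfrac12\log\big(qr^2(1-t^2)\big)-\frac{z_i^2}{2q}-\frac{\big((z_i'-z_i)/r-tz_i/\sqrt q\big)^2}{2(1-t^2)} .
$$

Its gradient in $s$ is centered and has second moment at most $C/r^2$. The $m$ coordinate pairs are independent, so differentiation under the integral and Cauchy–Schwarz give $\|\nabla F\|\le C\sqrt m\,|e(x)e(x')|/r$. Theorem 3.1 therefore applies to $F$.

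Let $E$ be the event that one of the four distances $\|a-a'\|$ is at most $\eta^2$. Outside $E$ we use (4), and the four copies of $\pi(F)$ cancel. On $E$ we use the bound on $\Psi$ and Cauchy–Schwarz. This gives

$$
\mathbb EX_\psi^2\le C\sqrt m\,\rho^{k-1}\eta^{-2K}+4\,\mathbb P(E)^{1/2}.
$$

By Lemma A.1 iii) and the choice of $\xi$, we have $\mathbb P(E)\le\mathbb P(\|x-x'\|\le\eta\sqrt d)+C\eta^{c_0}$. This proves (5).

*Step 2: the distribution of the label.* We claim that the total variation norm satisfies

$$
\mathbb E\|\lambda-\lambda'\|_{\mathrm{TV}}\le C\zeta.\tag{6}
$$

Given the hidden layers, the difference between the outputs of two trajectories is $\mathcal N(0,r_L^2)$. Expanding the squared difference of the characteristic functions gives

$$
\mathbb E\int|\hat\lambda(\theta)-\hat\lambda'(\theta)|^2d\theta=\sum\pm\,\mathbb E\int e^{-\theta^2r_L^2/2}d\theta=\sqrt{2\pi}\sum\pm\,\mathbb E[1/r_L].
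$$

The sum runs over the four pairs whose values at layer $k$ lie in $\{\xi,\Phi(\xi)\}\times\{\xi',\Phi(\xi')\}$, and its signs add up to zero.

Apply (4) with $F=1/r$. For the pair $(\Phi(\xi),\Phi(\xi'))$ start the chain at layer 0, and for the other pairs start it at layer $k$. In each case one starting point is $\xi$ or $\xi'$, and is independent of the other starting point. Thus $\mathbb Er^{-K}\le C$ at the start, and each term equals $\pi(1/r)+O(\rho^{L-k})$.

By Plancherel's theorem, $\lambda-\lambda'$ almost surely has a density, whose squared $L^2(\mathbb R)$ norm has expectation at most $C\rho^{L/2}$. Both $\lambda$ and $\lambda'$ have expected second moment at most $\bar q$. Splitting the real line at $\pm T$ gives

$$
\mathbb E\|\lambda-\lambda'\|_{\mathrm{TV}}\le C\big(T^{1/2}\rho^{L/4}+T^{-2}\big).
$$

The choice $T=\rho^{-L/10}$ bounds this by $C\rho^{L/5}$, which proves (6).

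*Step 3: the oracle.* The oracle answers $\int\psi\,d(\mu\otimes\lambda)$ when this is within $\tau$ of the true value, and gives the true value otherwise.

Consider the auxiliary run in which every query receives the answer $\int\psi\,d(\mu\otimes\lambda)$. Its queries and its output are $\mathcal G$-measurable. Each of its answers has error at most $|X_\psi|+\|\lambda-\lambda'\|_{\mathrm{TV}}$. By (5), (6) and a union bound, the actual run differs from the auxiliary run with probability at most

$$
C\zeta^{-1/4}\zeta/\tau^2+C\zeta/\tau\le C\zeta^{1/4}.
$$

It thus suffices to study the output $\hat f$ of the auxiliary run.

*Step 4: the error.* If $\hat f$ is constant or is not in $L^2(\mu)$, put $e=0$. Otherwise put $e=(\hat f-\mathbb E_x\hat f)/\operatorname{sd}_x\hat f$. In all cases

$$
\|f-\hat f\|_2^2\ge\operatorname{var}_xf-\operatorname{cov}_x(f,e)^2.\tag{7}
$$

Let $[y]_T$ denote $y$ clipped to $[-T,T]$. Apply (5) to $\psi(x,y)=e(x)[y]_T/T$, whose integral against $\mu\otimes\lambda'$ vanishes. Since $(f-[f]_T)^2\le f^4/T^2$ and $\mathbb Ef^4\le3\bar q^2$, we get
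$$
\mathbb E\operatorname{cov}_x(f,e)^2\le C(T^2\zeta+T^{-2}).
$$
With $T=\zeta^{-1/4}$, Markov's inequality gives $\operatorname{cov}_x(f,e)^2\le\zeta^{3/8}$ outside an event of probability $C\zeta^{1/8}$.

It remains to bound the variance from below. Taking $l=0$ and $s=s_*$ in (4) shows that $\pi(1/r)\le C$. By (4) and Lemma A.1 iii), the chain started at $(h_0(x),h_0(x'))$ therefore satisfies
$$
\mathbb P(r_L\le\sqrt\theta)\le C(\zeta+\sqrt\theta).
$$
Now $\operatorname{var}_xf=\sigma_w^2\|\Gamma_L^{1/2}w\|^2$, where $w$ is the first row of $W_{L+1}$. Lemma A.1 i) and ii) give $\mathbb P(\operatorname{var}_xf\le\theta^2/4)\le C(\zeta+\sqrt\theta)$. With $\theta=2\zeta^{1/8}$, we obtain $\operatorname{var}_xf\ge\zeta^{1/4}$ outside an event of probability $C\zeta^{1/16}$. Together with (7), this proves the theorem. ∎

**Proof of Theorem 3.3.** Since $\chi<1$, we can fix $\omega_-<\sqrt\chi<\omega_+<1$ with $\omega_+^2<\omega_-$. Lemmas A.2–A.4 give, uniformly in $s\in S$,

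$$
\mathbb E_s(A_1\cdots A_l)^8\le C\omega_+^{8l},\qquad \mathbb E_s(A_1\cdots A_l)^{-1}\le C\omega_-^{-l}.\tag{8}
$$

*Step 1: a reference trajectory.* Let $h_l^\circ,z_l^\circ$ be the trajectory of (1) started from $h_0^\circ=0$, and let $\mathcal Z$ be the $\sigma$-field it generates. Set

$$
q_l^\circ=\sigma_b^2+\sigma_w^2\|h_l^\circ\|^2,\qquad g_{l+1}^\circ=z_{l+1}^\circ/\sqrt{q_l^\circ},\qquad a_l=\sigma_wh_l^\circ/\sqrt{q_l^\circ}.
$$

The $g_l^\circ$ are independent standard Gaussian vectors, and $\|a_l\|\le\bar t$. Back-propagation along this trajectory is given by $p_{L+1}=(1,0,\dots,0)$ and

$$
u_l=\sigma_wW_{l+1}^\top p_{l+1}\quad(0\le l\le L),\qquad p_l=\phi'(z_l^\circ)\odot u_l/\sqrt m\quad(1\le l\le L).
$$

Let $\mathcal F_l$ be generated by $z_{l+1}^\circ$ and all the layers other than $l+1$. It contains $\mathcal Z$, and determines $p_j$ for $j>l$. Given $\mathcal F_l$, the rows of $W_{l+1}$ are independent Gaussians with means $g^\circ_{l+1,i}a_l$ and covariance $I-a_la_l^\top$. Hence

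$$
u_l\mid\mathcal F_l\ \sim\ \mathcal N\big(\sigma_w\langle p_{l+1},g_{l+1}^\circ\rangle a_l,\ \ \sigma_w^2\|p_{l+1}\|^2(I-a_la_l^\top)\big).\tag{9}
$$

In particular, all the $p_l$ are almost surely non-zero.

*Step 2: backward estimates.* Let $Y_l=|\langle p_l,g_l^\circ\rangle|/\|p_l\|$. We claim that, for $1\le k\le l\le L+1$,

$$
\mathbb E\frac{\|p_l\|^2}{\|p_k\|^2}\le C\omega_-^{-2(l-k)},\qquad \mathbb E\frac{\|p_k\|^2}{\|p_l\|^2}\le C^{l-k},\qquad \mathbb EY_l\le C.\tag{10}
$$

By (9), the conditional covariance of $p_j/\|p_{j+1}\|$ is $\sigma_w^2m^{-1}\operatorname{diag}(\phi'(z_j^\circ)^2)$ minus a positive semi-definite matrix of rank at most one. By eigenvalue interlacing, its $m-1$ largest eigenvalues dominate the entries of this diagonal matrix with the largest one removed. Integrating the first bound of Lemma A.1 i) over $u>0$ therefore gives

$$
\mathbb E\big[\|p_{j+1}\|^2/\|p_j\|^2\,\big|\,\mathcal F_j\big]\le\beta(z_j^\circ)^2.\tag{11}
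$$

Apply (11) successively for $j=k,\dots,l-1$. At each stage the other factors are $\mathcal F_j$-measurable, so
$$
\mathbb E\frac{\|p_l\|^2}{\|p_k\|^2}\le\mathbb E\prod_{j=k}^{l-1}\beta(z_j^\circ)^2 .
$$
Along every orbit of $\bar G$ we have $1/\chi(q_n)\to1/\chi<\omega_-^{-2}$. Lemma A.3 with $H=\beta^2$ now gives the first bound in (10).

Next, (9) gives
$$
\mathbb E[\|p_j\|^2\mid\mathcal F_j]\le C\big(1+\|g_{j+1}^\circ\|^2/m\big)\|p_{j+1}\|^2 .
$$
The same successive conditioning and the independence of the $g_j^\circ$ give the second bound.

For the third bound, let $y_j=\phi'(z_j^\circ)\odot g_j^\circ/\sqrt m$, so that $\langle p_j,g_j^\circ\rangle=\langle u_j,y_j\rangle$. By (9), (11) and Cauchy–Schwarz,

$$
\mathbb E[Y_j\mid\mathcal F_j]\le\alpha_j(1+\bar t\,Y_{j+1}),\qquad \alpha_j=\sigma_w\|y_j\|\,\beta(z_j^\circ).\tag{12}
$$

The proof of Lemma A.4 showed that $\sigma_w^2\mathbb E[\phi'(\sqrt q\,g)^2g^2]\le\chi(q)$. With $z$ as in (2), it follows that
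$$
\mathbb E[\alpha_j\mid z_1^\circ,\dots,z_{j-1}^\circ]^2\le\sup_q\chi(q)\,\mathbb E\beta(z)^2 .
$$
By Lemma A.2 the right side tends to 1 as $m\to\infty$. For $m\ge m_0$ it is therefore at most $\bar\alpha^2$, for a fixed $\bar\alpha<1/\bar t$. Condition (12) on $\mathcal Z$, iterate it up to $Y_{L+1}=|g^\circ_{L+1,1}|$, and take expectations. This gives $\mathbb EY_l\le1+\bar\alpha\sum_{j\ge0}(\bar\alpha\bar t)^j$, and (10) is proved.

*Step 3: expansion around the reference trajectory.* Let $\Delta_l(x)=h_l(x)-h_l^\circ$. Define $e_0=\Delta_0$ and, for $l\ge1$,

$$
e_l=\Delta_l-\phi'(z_l^\circ)\odot(z_l-z_l^\circ)/\sqrt m .
$$

Put $F_l(x)=\langle u_l,e_l(x)\rangle$. The definitions give $\langle u_l,\Delta_l\rangle=\langle u_{l-1},\Delta_{l-1}\rangle+F_l$. Hence, for $0\le k\le L$,

$$
f(x)=z^\circ_{L+1,1}+\langle u_k,\Delta_k(x)\rangle+\sum_{l=k+1}^LF_l(x).\tag{13}
$$

Let $\partial$ denote $\sqrt d$ times the derivative in any one input coordinate. We have $\|\Delta_0\|\le M$ and $\mathbb E\|\partial h_0\|^8\le C$. Applying (8) to pairs and to tangent vectors gives
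$$
\mathbb E\|\Delta_l\|^8+\mathbb E\|\partial h_l\|^8\le C\omega_+^{8l}.
$$
Since $\phi''$ is bounded, for $l\ge1$ we have

$$
\sqrt m\,|e_{l,i}|\le C|z_{l,i}-z^\circ_{l,i}|^2,\qquad \sqrt m\,|\partial e_{l,i}|\le C|z_{l,i}-z^\circ_{l,i}|\,|\partial z_{l,i}| .
$$

Given the input and the earlier layers, $z_{l,i}-z_{l,i}^\circ$ and $\partial z_{l,i}$ are centered Gaussians with standard deviations $\sigma_w\|\Delta_{l-1}\|$ and $\sigma_w\|\partial h_{l-1}\|$. Jensen's inequality and Cauchy–Schwarz yield, for all $l\ge0$,
$$
\mathbb E\|e_l\|^4+\mathbb E\|\partial e_l\|^4\le C\omega_+^{8l}.
$$

Let $N_l=\|F_l\|_4+\|\nabla F_l\|_4$. The function $e_l$ is $\mathcal F_l$-measurable, and $\|\nabla F_l(x)\|^4$ is at most the average of $(\partial F_l(x))^4$ over the $d$ coordinates. By (9),

$$
X_l=\frac{N_l}{(1+Y_{l+1})\|p_{l+1}\|}\quad\text{satisfies}\quad\mathbb EX_l^4\le C\omega_+^{8l}.
$$

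For $l\ge k$, Hölder's inequality and (10) give

$$
\mathbb E\Big(\frac{N_l}{\|p_{k+1}\|}\Big)^{1/2}\le(\mathbb EX_l^2)^{1/4}\,(1+\mathbb EY_{l+1})^{1/2}\Big(\mathbb E\frac{\|p_{l+1}\|^2}{\|p_{k+1}\|^2}\Big)^{1/4}\le C\omega_+^l\,\omega_-^{-(l-k)/2}.
$$

The square root is subadditive and $\omega_+^2<\omega_-$. Summing over $l$ gives

$$
\mathbb E\Big(\frac{\sum_{l=k}^LN_l}{\|p_{k+1}\|}\Big)^{1/2}\le C\omega_+^k.\tag{14}
$$

*Step 4: conclusion.* Each of the boundedly many events used below fails with probability at most $C\delta$. By (13) and (14) with $k=0$,

$$
\|\nabla f\|_4\le\delta^{-2}\|p_1\|.\tag{15}
$$

For Gaussian inputs, Lemma A.1 i) gives $\mathbb P(\|x-x'\|\le\eta\sqrt d)\le C\eta$. By Lemma A.1 iii) and (8),
$$
\mathbb P\big(\|h_k(x)-h_k(x')\|\le\eta^3\omega_-^k\big)\le C\eta^{c_0}.
$$
With $\eta=\delta^{1/c_0}$, Lemma A.1 ii) yields $\operatorname{Tr}\Gamma_k\ge\delta^C\omega_-^{2k}$.

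Given $\mathcal F_k$, the vector $\Gamma_k^{1/2}u_k$ is Gaussian, and its covariance has trace at least $\sigma_w^2(1-\bar t^2)\|p_{k+1}\|^2\operatorname{Tr}\Gamma_k$. By Lemma A.1 i), there is $C_1$ independent of $k$ such that

$$
\operatorname{sd}_x\langle u_k,\Delta_k\rangle=\|\Gamma_k^{1/2}u_k\|\ge\delta^{C_1}\omega_-^k\|p_{k+1}\|.
$$

By (14), the sum in (13) has $L^2(\mu)$ norm at most $\delta^{-2}\omega_+^{2k}\|p_{k+1}\|$. If $k=L$, that sum is empty.

Let $k_0=O(\log(1/\delta))$ be the least integer with $(\omega_+^2/\omega_-)^{k_0}\le\delta^{C_1+2}/2$, and take $k=\min\{k_0,L\}$. The second bound in (10) gives $\|p_1\|\le\delta^{-1}C^k\|p_{k+1}\|$. Therefore

$$
\operatorname{sd}_xf\ge\tfrac12\delta^{C_1}\omega_-^k\|p_{k+1}\|\ge\delta^C\|p_1\|.
$$

Together with (15), this is the first assertion. The first bound in (10), with $\|p_{L+1}\|=1$, gives $\|p_1\|\ge\delta\omega_-^L$ and hence the second assertion. Replacing $\delta$ by $\delta/C$ completes the proof. ∎

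**Proof of Corollary 3.1.** Let $H_\nu$ be the orthonormal Hermite polynomials, and let $F_\nu=\mathbb E_x[FH_\nu]$. We use two standard facts (O'Donnell, 2014). The first is $\sum_\nu|\nu|F_\nu^2=\|\nabla F\|_2^2$, which implies the Poincaré inequality. The second is $\|H_\nu\|_4\le3^{|\nu|/2}$.

Write $\sigma=\operatorname{sd}_xf$. By Theorem 3.3 and Markov's inequality, there is $\Lambda=\delta^{-C}$ such that, with probability at least $1-\delta$,

$$
\|\nabla f\|_4\le\Lambda\sigma,\qquad \sigma\ge\sigma_0:=e^{-CL}/\Lambda,\qquad\|f\|_2\le\Lambda .
$$

We work on this event. Let $F=f-\mathbb E_xf$. The Poincaré inequality for $F^2$ gives $\|F\|_4^4\le\sigma^4+4\Lambda^2\sigma^2\|F\|_4^2$, so $\|F\|_4\le3\Lambda\sigma$. Hence $\|f-a\|_4\le4\Lambda\|f-a\|_2$ for every real $a$. Put $\theta=(5\Lambda)^{-4}/8$. By the Paley–Zygmund inequality, $f$ lies in any interval of length $\sigma$ with probability at most $1-8\theta$.

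The algorithm first finds the location and scale of the label. Let $Q$ be the distribution function of $f$, whose values are SQs. For a level $y$, bisection with tolerance at most $\theta$ maintains $a<b$ with $Q(a)\le y+\theta$ and $Q(b)\ge y-\theta$. Start it from $\pm\Lambda/\sqrt\theta$ and stop when $b-a\le\sigma_0$. This takes $O(L+\log\Lambda)$ queries.

Let $(a_1,b_1)$ and $(a_2,b_2)$ be the results for $y=2\theta$ and $y=1-2\theta$. The interval $(a_1,b_2]$ has probability at least $1-6\theta$, so its length $w$ exceeds $\sigma$. Since $Q(b_1)\ge\theta$ and $Q(a_2)\le1-\theta$, Chebyshev's inequality places both of its endpoints within $C\Lambda^2\sigma$ of $\mathbb E_xf$. Thus $w\le C\Lambda^2\sigma$, and $\tilde f=(f-a_1)/w$ satisfies $\|\tilde f\|_4\le C\Lambda^2$.

Let $n=\lceil2\Lambda^2/\varepsilon\rceil$. Then $\sum_{|\nu|>n}f_\nu^2\le\varepsilon\sigma^2/2$. For $|\nu|\le n$ we have $\|\tilde fH_\nu\|_2\le J:=C\Lambda^23^{n/2}$. Query $[\tilde fH_\nu]_T/T$ with $T=J/\sqrt\tau$, and multiply the answer by $T$. This estimates $\tilde f_\nu$ within $J^2/T+T\tau=2J\sqrt\tau$.

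There are at most $(d+1)^n$ such coefficients. The algorithm outputs $a_1$ plus $w$ times the estimated polynomial, so that

$$
\|f-\hat f\|_2^2\le\varepsilon\sigma^2/2+4w^2J^2(d+1)^n\tau .
$$

Since $n\ge\Lambda^2/\varepsilon$, any $\tau\le(d+1)^{-Cn}$ makes this at most $\varepsilon\sigma^2$ and also satisfies $\tau\le\theta$. Enlarging the constant in $k$ gives the stated bounds. ∎

**Proof of Corollary 3.2.** For $\chi<1$, apply Corollary 3.1. For $\chi>1$, we have $\zeta\le C\sqrt m\,e^{-cL/2}$. If $L/\log(dm)\to\infty$, then $\zeta\to0$ and $\zeta^{-1/4}$ eventually exceeds any fixed polynomial in $d,m,L$. By Theorem 3.2, every polynomial SQ algorithm then has relative error at least $1-o(1)$ with probability $1-o(1)$, for some valid oracle. ∎

## B Related work

The closest lower bounds are those of Das et al. (2020) and Agarwal et al. (2021). They concern Boolean labels, and rest on the outputs at distinct inputs becoming nearly uncorrelated. The biases in (1) prevent this at every depth. We use only that the joint law of two outputs forgets the inputs. Agarwal et al. (2021) cover some activations outside Assumption 2.1. For sigmoidal activations, Theorem 3.2 dispenses with normalization and with the growth of the width, and applies to exact real labels.

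Daniely and Vardi (2020) prove conditional hardness for random weights, with an input distribution that may depend on those weights. Chen et al. (2022) prove SQ lower bounds for exact real labels, with constructed targets. We are not aware of an earlier lower bound of this kind for a standard random initialization.

The closest algorithm is that of Daniely et al. (2023), which allows general distributions on the sphere and more activations. Its guarantee is additive and concerns constant depth. In the ordered phase a constant predictor eventually meets any fixed additive guarantee, whereas Corollary 3.1 recovers the remaining variation at every depth. Once Theorem 3.3 is available, our algorithm is the low-degree method of Linial et al. (1993), preceded by a search for the scale. Di Lillo et al. (2024) relate the corresponding phases to the spectrum of the NN, with the width sent to infinity first.

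Several of our techniques have precedents. The covariance of a finite-width Gaussian NN is known to be a Markov chain in depth; see for instance Li et al. (2022). Weighting a two-point motion by a negative power of the distance goes back to Baxendale and Stroock (1988). Dolgopyat et al. (2004) and Bedrossian et al. (2022) deduce mixing of a typical random flow from its two-point motion, through a second-moment computation like the one behind (5). The weighted derivative bound in Theorem 3.1 is a form of the local contractivity of Steinsaltz (1999), and the compactness step of Lemma A.3 is standard in semi-uniform ergodic theory (Sturman and Stark, 2000). Finally, (9) is the usual Gaussian conditioning argument, as in Bolthausen (2014), and the comparison with a reference trajectory is in the spirit of Ruelle (1979).
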